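# Duality Theorems for Semigroup Programs in Paired Spaces

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

A linear program in paired spaces, in the sense of K. S. Kretschmer [12], asks for the infimum $M$ of $y_0(x)$ subject to $x\in P$ and $Ax-z_0\in Q$, where $P$ and $Q$ are weakly closed convex cones. The main theorem of M. Yamasaki ([17], Theorem 8) states that, if $M$ is finite and the set

$$H=\{(Ax-q,\ y_0(x)+r);\ x\in P,\ q\in Q,\ r\ge0\}$$

is weakly closed, then the dual program is consistent and there is no duality gap. For convex cones, necessary and sufficient conditions are now available; see [1], [18] and [10]. The hypothesis which remains to be removed is convexity.

The closest results without convexity concern integer programs in finitely many variables. C. E. Blair and R. G. Jeroslow [4] described pure integer programs with rational data by finite formulas involving rounding. G. L. Nemhauser and L. A. Wolsey [14] gave a recursive construction of dual functions for mixed 0–1 programs. The associated cuts converge to the mixed-integer hull for polytopes [15] and for rational polyhedra [8], and nested functions of this kind are used numerically in [7]. For conic mixed-integer programs, D. A. Morán, S. S. Dey and J. P. Vielma [13] and B. Kocuk and Morán [11] proved strong duality; see also [2]. Their theorems need no closedness and include dual attainment, but their dual variable is an arbitrary monotone subadditive function. Separation by additive functions on groups, as in [5], retains a convexity assumption.

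Here $P$ and $Q$ will be arbitrary sets which contain $0$ and are closed under addition, in arbitrary paired spaces. The dual variables are finite formulas. They are built from continuous linear functionals by non-negative rational combinations and the single operation

$$a*b=\frac{a+b}{2}+\operatorname{dist}\Big(\frac{a-b}{2},\ \mathbb Z\Big).$$

Let $\tau(H)$ be the topology generated by the continuous characters and by the continuous linear functionals which are non-negative on $H$. Our main result (Theorem 3) is that, *if $M$ is finite and $H$ is $\tau(H)$-closed, then this dual program is consistent and has the value $M$.* For convex cones the hypothesis is exactly weak closedness and the dual reduces to the linear one, so Yamasaki's theorem is the convex case. The new content lies outside that case.

More precisely, whenever one of the two programs is consistent, the dual value is read off from the $\tau(H)$-closure of $H$ (Theorem 2). In §6 we give criteria for the closedness hypothesis. We also show that weak closedness cannot replace it in general, and that the nesting of $*$ cannot be bounded. In §7 we obtain a bipolar theorem for arbitrary semigroups in terms of Chvátal functions, and in §8 we treat the potential-theoretic program of [17] with indivisible unit charges.

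The operation $*$ is, up to signs and scaling, the symmetric case of the two-variable rounding function of [14]. Lemma 2 adapts the extreme point argument for cutting planes (cf. [15], [8]). The use of a finite net and of the derivative at the origin in Lemma 3 follows ideas of R. E. Gomory and E. L. Johnson [9].

## § 2. Preliminaries

We write $R$ for the real numbers, $R_0$ for the non-negative ones and $\mathbb Z$ for the integers. The distance from $t\in R$ to $\mathbb Z$ is $\|t\|$, and $|\cdot|$ is the Euclidean norm. A *semigroup* is a subset of a real linear space which contains $0$ and is closed under addition. We shall use Dirichlet's theorem: given $s_1,\dots,s_l\in R$ and $\varepsilon>0$, there are arbitrarily large integers $n$ with $\|ns_j\|<\varepsilon$ for all $j$.

Let $Z$ and $W$ be real linear spaces in separated duality. We regard elements of $W$ as functionals on $Z$, and put $S^+=\{w\in W;\ w\ge0\text{ on }S\}$ for $S\subset Z$. The *Bohr topology* $\beta$ is the weakest topology on $Z$ for which all characters $e^{2\pi iw}$, $w\in W$, are continuous. We denote by $\tau(S)$ the weakest topology for which these characters and all members of $S^+$ are continuous. It is a group topology lying between $\beta$ and the weak topology. A base of neighborhoods of $0$ consists of the sets

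$$\{z;\ |w_i(z)|<\varepsilon\ (1\le i\le k),\ \ \|u_j(z)\|<\varepsilon\ (1\le j\le l)\},\qquad w_i\in S^+,\ u_j\in W.$$

We call $S$ *$\tau$-closed* if it is closed for $\tau(S)$.

If $S$ is a convex cone, its weak closure is $S^{++}$, which is $\tau(S)$-closed. Hence *the weak closure and the $\tau(S)$-closure of a convex cone $S$ coincide.*

The operation $*$ can be written as

$$a*b=\min_{k\in\mathbb Z}\max(a-k,\ b+k).\tag{1}$$

It is therefore non-decreasing in each variable and subadditive on $R^2$. Also

$$(a+t)*(a-t)=a+\|t\|,\qquad a*b=\max(a,b)\ \text{ if }|a-b|\le1.\tag{2}$$

Put $\mathscr R_0=W$. Let $\mathscr R_{n+1}$ consist of all finite linear combinations, with non-negative rational coefficients, of functions $\varphi_1*\varphi_2$ with $\varphi_1,\varphi_2\in\mathscr R_n$. These classes increase, because $\varphi*\varphi=\varphi$. The members of their union $\mathscr R$ are called *rounding functions*. Composing a rounding function with a weakly continuous linear map gives a rounding function.

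LEMMA 1. *Every $\varphi\in\mathscr R_n$ has the following properties.*

(a) *$\varphi$ is subadditive and $\varphi(0)=0$.*

(b) *$\varphi=w+b$, where $w\in W$ and $b$ is a non-negative $\beta$-continuous function with $b(-z)\le(2^n-1)b(z)$ for all $z$.*

(c) *There are finitely many $w_j\in W$ such that, for each $z$, we have $\varphi(tz)=t\max_jw_j(z)$ for all small $t>0$, and $\varphi(z)\le\max_jw_j(z)$.*

(d) *There are $v_1,\dots,v_m\in W$ and a rational $m\times p$ matrix $B$ such that*

$$\varphi(z)=\min_{k\in\mathbb Z^p}\ \max_j\,\big(v_j(z)-(Bk)_j\big).$$

PROOF. All four properties hold for $n=0$ and are preserved by non-negative rational combinations. It remains to consider $\varphi=\varphi_1*\varphi_2$ with $\varphi_i\in\mathscr R_{n-1}$. Then (a) and (d) follow from (1). The equality in (c) follows from (2), and the inequality from $\varphi(z)\le N\varphi(z/N)$ for large integers $N$.

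For (b), write $\varphi_i=w_i+b_i$, $u=(w_1-w_2)/2$ and $\bar b=(b_1+b_2)/2$. Then $\varphi=(w_1+w_2)/2+b$, where

$$b=\bar b+\|u+(b_1-b_2)/2\|$$

is $\beta$-continuous. Since $|b_1-b_2|/2\le\bar b$, we have $\max(\bar b,\|u\|)\le b\le\|u\|+2\bar b$. Therefore

$$b(-z)\le\|u(z)\|+2(2^{n-1}-1)\bar b(z)\le(2^n-1)b(z).$$

## § 3. Semigroup programs in paired spaces

Let $X,Y$ and $Z,W$ be two pairs of spaces in duality. A *semigroup program* is a quintuple $(A,P,Q,y_0,z_0)$, where $A:X\to Z$ is linear and weakly continuous with adjoint $A^*$, the sets $P\subset X$ and $Q\subset Z$ are semigroups, $y_0\in Y$ and $z_0\in Z$. Its value is

$$M=M(z_0)=\inf\{y_0(x);\ x\in P,\ Ax-z_0\in Q\}.$$

As in [17], the program is *consistent* if some $x$ satisfies the constraints, and *convergent* if the infimum is attained. We use the conventions $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

The *dual program* has the feasible set

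$$\Delta=\{\varphi\in\mathscr R;\ \varphi(Ax)\le y_0(x)\text{ for }x\in P,\ \ \varphi(-q)\le0\text{ for }q\in Q\}$$

and the value

$$M^*=M^*(z_0)=\sup\{\varphi(z_0);\ \varphi\in\Delta\}.$$

It is *consistent* if $\Delta\ne\emptyset$. The linear members of $\Delta$ form the usual dual feasible set

$$\Gamma^*=\Delta\cap W=\{w\in Q^+;\ y_0-A^*w\in P^+\}.$$

We pair $Z\times R$ with $W\times R$ in the natural way and define $H$ as in §1. This set is a semigroup containing $\{0\}\times R_0$. A point $(z_0,t)$ belongs to $H$ exactly when some feasible $x$ has $y_0(x)\le t$. By subadditivity,

$$\Delta=\{\varphi\in\mathscr R;\ \varphi(z)\le t\text{ for all }(z,t)\in H\}.\tag{3}$$

The elementary facts are collected in

THEOREM 1. (a) *$M^*\le M$.*

(b) *The dual program is consistent if and only if $\Gamma^*\ne\emptyset$.*

(c) *If $P$ and $Q$ are convex cones, then $M^*=\sup\{w(z_0);\ w\in\Gamma^*\}$.*

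PROOF. Assertion (a) follows from (3). If $\varphi=w+b\in\Delta$ as in Lemma 1 (b), then $w\le\varphi$, so $w\in\Gamma^*$. This gives (b).

In case (c), $H$ is a cone. Let $\varphi\in\Delta$ and take $w_j$ as in Lemma 1 (c). For $(z,t)\in H$ and small $\varepsilon>0$ we get $\varepsilon\max_jw_j(z)=\varphi(\varepsilon z)\le\varepsilon t$. Thus every $w_j$ lies in $\Gamma^*$, and $\varphi(z_0)\le\max_jw_j(z_0)$.

## § 4. Two finite-dimensional lemmas

We begin with a coercive mixed-integer program.

LEMMA 2. *Let $C\subset R^d$ be a closed convex cone, let $I\subset\{1,\dots,d\}$, and put $C_I=\{x\in C;\ x_i\in\mathbb Z\text{ for }i\in I\}$. Let $T:R^d\to R^n$ and $c:R^d\to R$ be linear, and let $\zeta_0\in R^n$ and $\alpha\in R$. Assume that*

(i) *$c(x)>0$ for every non-zero $x\in C$ with $Tx=0$,*

(ii) *$c(x)>\alpha$ for every $x\in C_I$ with $Tx=\zeta_0$.*

*Then some rounding function $\varphi$ on $R^n$ satisfies $\varphi\circ T\le c$ on $C_I$ and $\varphi(\zeta_0)\ge\alpha$.*

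PROOF. Let $\mathscr K$ be the set of linear functionals $(x,s)\mapsto\pi(x)-s\pi_0$ on $R^d\times R$ for which there is a rounding function $\varphi$ with

$$\varphi\circ T\le\pi\ \text{ on }C_I,\qquad\varphi(\zeta_0)\ge\pi_0.$$

We must show that $u_0(x,s)=c(x)-s\alpha$ belongs to $\mathscr K$.

The set $\mathscr K$ is closed under non-negative rational combinations, so its closure is a convex cone. This closure equals $D^+$, where $D=\mathscr K^+$. Taking linear $\varphi$, we see that $\mathscr K$ contains the convex cone $\mathscr K_0$ of all functionals

$$\pi(x)+w(Tx-s\zeta_0)+rs\qquad(\pi\in C^+,\ w\text{ linear},\ r\ge0).$$

Hence

$$D\subset\mathscr K_0^+=\{(x,s);\ x\in C,\ s\ge0,\ Tx=s\zeta_0\}.$$

By (i), the last cone contains no line. So $D$ contains no line, and $\mathscr K_0$ has an interior point $v$. We have

$$u+\varepsilon v\in\mathscr K\qquad\text{for all }u\in D^+,\ \varepsilon>0.\tag{4}$$

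Indeed, if $u'\in\mathscr K$ is close enough to $u$, then $u-u'+\varepsilon v\in\mathscr K_0$.

We claim that, *if $e=(\bar x,1)$ spans an extreme ray of $D$, then $\bar x\in C_I$.* Suppose instead that $k<\bar x_i<k+1$ for some $i\in I$ and $k\in\mathbb Z$. Put $h(x,s)=x_i-(k+\frac12)s$, so that $|h(e)|<\frac12$. Consider the convex cone

$$D'=\{(e_1+e_2,\ h(e_1)-h(e_2)-r);\ e_1,e_2\in D,\ r\ge0\}.$$

Since $D$ is closed and contains no line, a bound on $e_1+e_2$ gives bounds on $e_1$ and $e_2$. Thus $D'$ is closed. It does not contain $(e,\frac12)$, because $e_1+e_2=e$ forces $e_1=\theta e$ and $e_2=(1-\theta)e$ with $0\le\theta\le1$.

By separation, there are a linear functional $u$ and a number $\gamma$ such that $u(e')-\gamma t\ge0$ for $(e',t)\in D'$, and $u(e)<\gamma/2$. In particular $u\pm\gamma h\in D^+$. It follows that $u(e)\ge0$ and $\gamma>0$, and we normalize $\gamma=1$. After adding a small multiple of $v$ to $u$, we obtain from (4)

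$$u\pm h\in\mathscr K,\qquad u(e)<\tfrac12.$$

Write $u(x,s)=\pi(x)-s\pi_0$. There are rounding functions $\varphi_+$ and $\varphi_-$ such that

$$\varphi_\pm(Tx)\le\pi(x)\pm x_i\quad(x\in C_I),\qquad\varphi_\pm(\zeta_0)\ge\pi_0\pm(k+\tfrac12).$$

By monotonicity and (2), the function $\varphi=\varphi_+*\varphi_-$ satisfies $\varphi\circ T\le\pi$ on $C_I$ and $\varphi(\zeta_0)\ge\pi_0+\frac12$. Hence $u(x,s)-s/2$ belongs to $\mathscr K$ and is non-negative at $e$. This contradicts $u(e)<\frac12$ and proves the claim.

By the claim, (i) and (ii), $u_0$ is positive at every generator of an extreme ray of $D$. Each non-zero point of $D$ is a sum of such generators ([16], Theorem 18.5), so $u_0>0$ on $D\setminus\{0\}$. By compactness of the unit sphere, $u_0-\varepsilon v\in D^+$ for small $\varepsilon>0$. Now (4) gives $u_0\in\mathscr K$.

The next lemma passes from finitely many generators to a whole subadditive function. The inequality $\varphi\le\psi$ is required everywhere, with no error term.

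LEMMA 3. *Let $\psi$ be a subadditive function on $R^n$, let $\Lambda$ be a subgroup of $R^n$, and assume that for some $L>0$*

$$0\le\psi(\zeta)\le L\operatorname{dist}(\zeta,\Lambda),\qquad\operatorname{dist}(\zeta,\Lambda)\le L(\psi(\zeta)+1)\qquad(\zeta\in R^n).\tag{5}$$

*Then $\psi$ is the pointwise supremum of the rounding functions $\varphi\le\psi$.*

PROOF. First we examine the zero set $N$ of $\psi$. By subadditivity and (5), $\psi$ is $L$-Lipschitz, and $N$ is a closed semigroup containing $\Lambda$. If $\zeta\in N$, all positive integral multiples of $\zeta$ lie within distance $L$ of $\Lambda$. Choose bounded representatives of them modulo $\Lambda$ and take differences along a convergent subsequence. This gives integers $m\ge1$ for which $\operatorname{dist}(m\zeta,\Lambda)$ is arbitrarily small. Since

$$\psi(-\zeta)\le\psi((m-1)\zeta)+\psi(-m\zeta)\le L\operatorname{dist}(m\zeta,\Lambda),$$

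we get $-\zeta\in N$. Thus $N$ is a closed group, $\psi$ is $N$-periodic, and (5) holds with $N$ in place of $\Lambda$.

A closed subgroup of $R^n$ has the form $V+\mathbb Ze_1+\dots+\mathbb Ze_q$, where $V$ is a subspace and the $e_i$ are linearly independent vectors of $V^\perp$ ([6], Chap. VII, §1). Write $N$ in this form. Then $\psi$ factors through the orthogonal projection onto $V^\perp$, so we may assume $V=\{0\}$.

Secondly we examine $\psi$ near the origin. Put

$$\sigma(y)=\sup_{t>0}\psi(ty)/t.$$

This function is sublinear, satisfies $\psi\le\sigma\le L|\cdot|$, and is positive for $y\ne0$ because $N$ is discrete. For $s,t>0$, division of $s$ by $t$ with remainder gives $\psi(sy)\le(s/t)\psi(ty)+Lt|y|$. Hence $\psi(ty)/t\to\sigma(y)$ as $t\downarrow0$. The convergence is uniform on the unit sphere, since all these functions of $y$ are $L$-Lipschitz.

Fix $\zeta_0$ and put $\kappa=\psi(\zeta_0)$. We may assume $\kappa>0$, since otherwise $\varphi=0$ will do. Fix a rational $\lambda\in(0,1)$. By the preceding paragraph there is $r>0$ such that

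$$\lambda\sigma(y)\le\psi(y)\le\kappa\qquad(|y|\le r).\tag{6}$$

The function $\psi_1=\min(\psi,\kappa)$ is subadditive, $L$-Lipschitz and $N$-periodic. Put $r_1=\max(4\kappa L,2L)$ and

$$K=\{\zeta;\ |\zeta|\le r_1,\ \operatorname{dist}(\zeta,N)\ge r\}.$$

There is $\mu>0$ with $\psi_1\ge\mu$ on this compact set. Choose $\delta>0$ with $2L\delta\le(1-\lambda)\mu$, and points $a_1,\dots,a_p\in K$ such that each point of $K$ is within $\delta$ of one of them. If $K$ is empty, take $p=0$.

Thirdly we apply Lemma 2 in the variables $(x,m,y,t)\in R^p\times R^q\times R^n\times R$, with $x$ and $m$ integral, and with

$$C=\{x\ge0,\ t\ge\sigma(y)\},\qquad T=\sum_jx_ja_j+\sum_im_ie_i+y,\qquad c=\sum_j\psi_1(a_j)x_j+t.$$

At a point of $C$ with $c\le0$, we have $x=0$, $t=0$ and $y=0$. If also $T=0$, then $m=0$. This verifies (i). Subadditivity gives $\psi_1\circ T\le c$ on $C_I$, so (ii) holds with $\alpha=\lambda\kappa$. Multiplying the resulting function by $\lambda$, we obtain a rounding function $\varphi$ with

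$$\varphi\le\lambda\sigma,\qquad\varphi\le0\text{ on }N,\qquad\varphi(a_j)\le\lambda\psi_1(a_j),\qquad\varphi(\zeta_0)\ge\lambda^2\kappa.$$

Finally we check that $\varphi\le\psi$. If $\zeta=\nu+y$ with $\nu\in N$ and $|y|<r$, then (6) gives

$$\varphi(\zeta)\le\varphi(y)\le\lambda\sigma(y)\le\psi_1(y)=\psi_1(\zeta).$$

If $\zeta\in K$ and $|\zeta-a_j|\le\delta$, then

$$\varphi(\zeta)\le\lambda\psi_1(a_j)+L\delta\le\lambda\psi_1(\zeta)+2L\delta\le\psi_1(\zeta).$$

Thus $\varphi\le\psi_1$ on the ball $|\zeta|\le r_1$.

Write an arbitrary $\zeta$ as $\nu+y$ with $\nu\in N$ and $|y|=d=\operatorname{dist}(\zeta,N)$. If $d\le r_1$, then $\varphi(\zeta)\le\varphi(y)\le\psi(y)=\psi(\zeta)$. If $d>r_1$, put $j=\lceil d/r_1\rceil$. Then

$$\varphi(\zeta)\le j\varphi(y/j)\le j\kappa\le\frac{2\kappa d}{r_1}\le\frac d{2L}\le\frac dL-1\le\psi(\zeta).$$

Since $\varphi(\zeta_0)\ge\lambda^2\psi(\zeta_0)$ and $\lambda$ can be taken arbitrarily close to $1$, the lemma follows.

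## § 5. Duality theorems

We return to an arbitrary semigroup program and denote the $\tau(H)$-closure of $H$ by $\overline H$. The following theorem extends Kretschmer's description of the dual value as a subvalue [12].

THEOREM 2. (a) *If $\Gamma^*\ne\emptyset$, then*

$$\overline H=\{(z,t);\ \varphi(z)\le t\text{ for all }\varphi\in\Delta\}.$$

(b) *If $\Gamma^*=\emptyset$, then $\overline H\supset H+(\{0\}\times R)$.*

*Consequently, if the program or its dual is consistent, then*

$$M^*=\inf\{t;\ (z_0,t)\in\overline H\}.\tag{7}$$

PROOF. We use only (3), the identity $\Gamma^*=\Delta\cap W$, and the fact that $H$ is a semigroup containing $\{0\}\times R_0$. In particular, $s\ge0$ for every $(w,s)\in H^+$.

(a) Let $\varphi=w+b\in\Delta$ as in Lemma 1 (b). Then $(-w,1)\in H^+$, so the function $t-\varphi(z)=(t-w(z))-b(z)$ is $\tau(H)$-continuous. Being non-negative on $H$, it is non-negative on $\overline H$.

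Conversely, let $(z_1,t_1)\notin\overline H$. We seek $\varphi\in\Delta$ with $\varphi(z_1)>t_1$. Take $w_0\in\Gamma^*$ and replace $H$ and $(z_1,t_1)$ by their images under $(z,t)\mapsto(z,t-w_0(z))$. This map carries $\tau(H)$ to the corresponding topology of the image and replaces $\Delta$ by $\Delta-w_0$. We may therefore assume that $t\ge0$ on $H$. If $t_1<0$, then $\varphi=0$ will do, so let $t_1\ge0$.

Choose a basic neighborhood of $(z_1,t_1)$ which misses $H$. Let it be defined by functionals $(w_i',s_i)\in H^+$, $1\le i\le k$, and by the characters of $(u_j,s_j')\in W\times R$, $1\le j\le l$, with $k,l\ge1$. Put $w_i=-w_i'/(s_i+1)$. Then

$$w_i(z)\le t\qquad\text{for }(z,t)\in H.\tag{8}$$

Define $\Pi:Z\to R^k\times R^l$ and a subadditive function $\rho$ on $R^k\times R^l$ by

$$\Pi z=(w_1(z),\dots,w_k(z),u_1(z),\dots,u_l(z)),\qquad\rho(\xi,\theta)=\sum_i|\xi_i|+\sum_j\|\theta_j\|.$$

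For some $\delta>0$, no point $(z,t)$ of $H$ satisfies both $|t-t_1|<\delta$ and $\rho(\Pi z_1-\Pi z)<\delta$. As $t$ can be increased without leaving $H$, every $(z,t)\in H$ satisfies

$$t\ge t_1+\delta\quad\text{or}\quad\rho(\Pi z_1-\Pi z)\ge\delta.\tag{9}$$

Put $\gamma=(t_1+\delta)/\delta\ge1$ and

$$p(\zeta)=\inf\{t+\gamma\rho(\zeta-\Pi z);\ (z,t)\in H\}\qquad(\zeta\in R^k\times R^l).$$

Because $H$ is a semigroup, $p$ is subadditive, and $0\le p\le\gamma\rho$. By the definition and (9),

$$p(\Pi z)\le t\ \text{ for }(z,t)\in H,\qquad p(\Pi z_1)\ge t_1+\delta.\tag{10}$$

By (8), $p(\xi,\theta)\ge\max(0,\xi_1,\dots,\xi_k)$.

Let $\ell(\xi,\theta)=(\xi_1+\dots+\xi_k)/(k+1)$, the mean of $0,\xi_1,\dots,\xi_k$. The maximum of these $k+1$ numbers exceeds their mean by at least their range divided by $k+1$. Hence the subadditive function $\psi=p-\ell$ satisfies

$$\frac{\max_i|\xi_i|}{k+1}\le\psi(\xi,\theta)\le(\gamma+1)\rho(\xi,\theta).$$

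For $\Lambda=\{0\}\times\mathbb Z^l$ we have

$$\operatorname{dist}(\cdot,\Lambda)\le\rho\le\sqrt{k+l}\,\operatorname{dist}(\cdot,\Lambda),\qquad\rho\le k(k+1)\psi+l/2.$$

Thus (5) holds for large $L$. Lemma 3 gives a rounding function $\varphi_1\le\psi$ with $\varphi_1(\Pi z_1)>\psi(\Pi z_1)-\delta$. By (10), $\varphi=(\varphi_1+\ell)\circ\Pi$ belongs to $\Delta$ and satisfies $\varphi(z_1)>t_1$.

(b) If $(w,s)\in H^+$ and $s>0$, then $-w/s\in\Gamma^*$. So in the present case every member of $H^+$ has $s=0$. Let $(z,t)\in H$ and $t'\in R$. By Dirichlet's theorem, each basic neighborhood of $(z,t')$ contains $(z,t'+n)$ for arbitrarily large $n$. These points lie in $H$ once $t'+n\ge t$. Hence $(z,t')\in\overline H$.

In case (a), formula (7) is immediate. In case (b), both of its sides equal $-\infty$ if the program is consistent.

Our main theorem follows.

THEOREM 3. *Assume that the semigroup program $(A,P,Q,y_0,z_0)$ has a finite value $M$ and that $H$ is $\tau$-closed. Then the program is convergent, the dual program is consistent, and $M^*=M$.*

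PROOF. The set $\{t;\ (z_0,t)\in H\}$ is closed in $R$, so it equals $[M,\infty)$. Thus the program is convergent. Since $H=\overline H$, case (b) of Theorem 2 is excluded, and (7) gives $M^*=M$.

COROLLARY ([17], Theorem 8). *If $P$ and $Q$ are convex cones, $M$ is finite and $H$ is weakly closed, then $\Gamma^*\ne\emptyset$ and $M=\sup\{w(z_0);\ w\in\Gamma^*\}$.*

PROOF. A weakly closed convex cone is $\tau$-closed. Apply Theorems 3 and 1 (c).

When the right-hand side varies, the closedness hypothesis is also necessary.

THEOREM 4. *Fix $A,P,Q,y_0$, and assume that $M(z)$ is finite for at least one $z$. Then $H$ is $\tau$-closed if and only if $M(z)=M^*(z)$ for every $z\in Z$ and the program is convergent whenever $M(z)$ is finite.*

PROOF. If $H$ is $\tau$-closed, Theorem 3 gives convergence and dual consistency. Then (7) applies to every $z$.

Conversely, equality at a point where $M$ is finite shows that $\Gamma^*\ne\emptyset$. If $(z,t)\in\overline H$, then $t\ge M^*(z)=M(z)>-\infty$ by Theorem 2 (a). Convergence gives $(z,t)\in H$.

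## § 6. Sufficient conditions

We first list cases in which Yamasaki's hypothesis can be used unchanged in Theorem 3.

PROPOSITION 1. *The set $\overline H$ is the weak closure of $H$ under each of the following conditions:*

(C. 1) *$H$ is convex;*

(C. 2) *$\Gamma^*\ne\emptyset$ and $\Gamma^*-\Gamma^*$ spans $W$;*

(C. 3) *$Z$ is finite-dimensional and the convex cone generated by $H$ is closed.*

PROOF. A convex semigroup is a convex cone, which settles (C. 1). Under (C. 2), the elements $(-w,1)\in H^+$ with $w\in\Gamma^*$ span $W\times R$, so $\tau(H)$ is the weak topology.

Assume (C. 3). Let $C$ be the cone generated by $H$, let $V=C\cap(-C)$, and let $H_1$ be the Euclidean closure of $H$. If a point of $V$ is written as $\sum\lambda_jh_j$ with $\lambda_j>0$ and $h_j\in H$, then every $h_j$ lies in $V$. Hence the closed semigroup $\Lambda=H_1\cap V$ spans $V$.

We show that $\Lambda$ is a group. For $g\in\Lambda$, write $-g=\sum\lambda_jh_j$ as above. Given $\varepsilon>0$, choose integers $n\ge1$ and $m_j\ge0$ with $|n\lambda_j-m_j|<\varepsilon$. The point $(n-1)g+\sum m_jh_j$ of $\Lambda$ is within $\varepsilon\sum|h_j|$ of $-g$. Thus $-g\in\Lambda$.

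Choose a basis $e_1,\dots,e_q$ of $V$ in $\Lambda$, and linear functionals $u_i$ with $u_i(e_j)=\delta_{ij}$. Since $C$ is closed, $H^+=C^+$ contains a basis $v_1,\dots,v_k$ of $V^\perp$. The $u_j$ and $v_i$ together form a coordinate system on $Z\times R$.

For $a\in\overline H$ and $\varepsilon>0$, there is $h\in H$ with $|v_i(h-a)|<\varepsilon$ and $\|u_j(h-a)\|<\varepsilon$ for all $i,j$. Adding an integral combination of the $e_j$ to $h$, we get a point of $H_1$ whose coordinates all differ from those of $a$ by less than $\varepsilon$. Hence $\overline H\subset H_1$. The reverse inclusion always holds.

COROLLARY. *Let $X=R^{p+q}$, $Z=R^n$ and $P=(\mathbb Z\cap R_0)^p\times R_0^q$, and let $Q$ be a polyhedral cone. The data need not be rational. If the program or its dual is consistent, then*

$$M^*(z_0)=\lim_{\varepsilon\downarrow0}\ \inf_{|z-z_0|<\varepsilon}M(z).$$

PROOF. The convex cone generated by $H$ is finitely generated, so (C. 3) holds. Apply (7).

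The dual Slater condition of [12] and [17] is

(K\*) *there is $w\in Q^+$ such that $y_0-A^*w$ is interior to $P^+$ for the Mackey topology of $Y$.*

Theorem 10\* of [17] extends as follows.

PROPOSITION 2. *If $P$ is weakly closed, $Q$ is $\tau$-closed and* (K\*) *holds, then $H$ is $\tau$-closed.*

PROOF. Put $y_1=y_0-A^*w$. There is an absolutely convex weakly compact set $B\subset X$ whose polar $B^\circ$ satisfies $y_1+B^\circ\subset P^+$. Then $|y(x)|\le y_1(x)$ for $x\in P$ and $y\in B^\circ$. By the bipolar theorem, $\{x\in P;\ y_1(x)\le c\}\subset cB$ for every $c>0$.

Let $(z_\alpha,t_\alpha)=(Ax_\alpha-q_\alpha,\ y_0(x_\alpha)+r_\alpha)$ be a net in $H$ converging to $(z,t)$ for $\tau(H)$. Since $(-w,1)\in H^+$, the numbers

$$t_\alpha-w(z_\alpha)=y_1(x_\alpha)+w(q_\alpha)+r_\alpha$$

converge. The three terms on the right are non-negative. Passing to a subnet, we may therefore assume that $x_\alpha\to x\in P$ weakly and $r_\alpha\to r\ge0$. As $\tau(H)$ is a group topology weaker than the weak topology,

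$$(q_\alpha,0)\to(Ax-z,\ y_0(x)+r-t)\qquad\text{for }\tau(H).$$

The characters of the last coordinate show that $t=y_0(x)+r$.

For $w'\in Q^+$, condition (K\*) gives $w+\varepsilon w'\in\Gamma^*$ for small $\varepsilon>0$. So $(w',0)$ lies in the span of $H^+$ and is $\tau(H)$-continuous. It follows that $q_\alpha\to Ax-z$ for $\tau(Q)$. Hence $Ax-z\in Q$ and $(z,t)\in H$.

REMARK. In Proposition 2, $Q$ may be any weakly closed convex cone or any weakly closed subgroup. In the second case, for $z\notin Q$ there is a weakly continuous linear map $\Pi$ into some $R^n$ such that $\Pi z$ lies outside the closure of $\Pi(Q)$. The structure of closed subgroups of $R^n$ then gives $w\in W$ with $w(Q)\subset\mathbb Z$ and $w(z)\notin\mathbb Z$.

Two examples mark the limits of Theorem 3.

EXAMPLE 1. Weak closedness alone does not suffice, even when both programs are consistent. Let $X=R^3$, $Z=R^2$, $A(a,h,t)=(a,h)$, $y_0(a,h,t)=t$ and $Q=\{0\}$. Let $P$ consist of the points of $\mathbb Z^2\times R_0$ with either $h\ge1$, or $h=0$ and $t\ge-a$. Then $H=P$ is a closed semigroup and $0\in\Gamma^*$. For $z_0=(-1,0)$ we have $M=1$.

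Since $(a,1,0)\in H$ for all $a\in\mathbb Z$, the members of $H^+$ do not depend on $a$. By Dirichlet's theorem, $(-1,0,0)$ is a $\tau(H)$-cluster point of the points $(n-1,0,0)\in H$, $n\ge1$. Hence $M^*=0$.

EXAMPLE 2. No fixed class $\mathscr R_n$ can replace $\mathscr R$, even in dimension one. Let $X=Z=R$, $Ax=x$, $y_0(x)=x$, $P=\mathbb Z\cap R_0$, $Q=m\mathbb Z$ with an integer $m\ge2$, and $z_0=-1$. Proposition 2 applies with $w=0$, so $M^*=M=m-1$.

Here $\Gamma^*=\{0\}$. By Lemma 1 (b), every $\varphi\in\Delta\cap\mathscr R_n$ therefore satisfies

$$\varphi(-1)\le(2^n-1)\varphi(1)\le2^n-1.$$

Thus the dual restricted to $\mathscr R_n$ has a gap whenever $m>2^n$.

## § 7. A bipolar theorem for semigroups

For questions of consistency, ordinary rounding is enough. The *Chvátal functions* on $Z$ form the smallest class which contains $W$ and is closed under non-negative rational combinations and under $\chi\mapsto\lceil\chi\rceil$. We use the following theorem of Blair and Jeroslow [4], in the form recalled in [3]:

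*For each rational $m\times p$ matrix $B$ there are finitely many Chvátal functions $\chi_i$ on $R^m$ such that, for every $\zeta\in R^m$, the system $Bk\ge\zeta$ has a solution $k\in\mathbb Z^p$ if and only if $\chi_i(\zeta)\le0$ for all $i$.*

THEOREM 5. *Let $S$ be any semigroup in $Z$. A point $z_0$ lies in the $\tau(S)$-closure of $S$ if and only if $\chi(z_0)\le0$ for every Chvátal function $\chi$ which is non-positive on $S$.*

PROOF. Every Chvátal function has the form $w+b$, where $w\in W$ and $b\ge0$ is lower semicontinuous for $\beta$. Only the passage from $b$ to $b'=\lceil w+b\rceil-w\ge b$ needs checking. If $z_\alpha\to z$ for $\beta$, then $w(z_\alpha)\equiv w(z)+\varepsilon_\alpha\pmod 1$ with $\varepsilon_\alpha\to0$. Thus

$$b'(z_\alpha)=\lceil w(z)+\varepsilon_\alpha+b(z_\alpha)\rceil-w(z)-\varepsilon_\alpha.$$

The ceiling is non-decreasing and lower semicontinuous, so $\liminf b'(z_\alpha)\ge b'(z)$.

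If $\chi=w+b\le0$ on $S$, then $-w\in S^+$. Hence $\chi$ is lower semicontinuous for $\tau(S)$, and $\chi\le0$ on the closure of $S$.

Conversely, let $z_0$ lie outside this closure. Consider the program with $P=S$, $A$ the identity, $Q=\{0\}$ and $y_0=0$. Then $H=S\times R_0$ and $0\in\Gamma^*$. The projection onto $Z$ is continuous from $\tau(H)$ to $\tau(S)$, so $(z_0,0)\notin\overline H$. Theorem 2 gives a rounding function $\varphi$ with $\varphi\le0$ on $S$ and $\varphi(z_0)>0$.

By Lemma 1 (d), $\varphi(z)\le0$ holds exactly when $Bk\ge(v_1(z),\dots,v_m(z))$ has an integral solution. One of the Chvátal functions $\chi_i(v_1(z),\dots,v_m(z))$ is therefore positive at $z_0$, and all of them are non-positive on $S$.

## § 8. Potential-theoretic program with unit charges

Let $E$ and $F$ be compact Hausdorff spaces, let $\Phi$ be a real-valued continuous function on $E\times F$, and let $g_0\in C(E)$ and $f_0\in C(F)$. In §7 of [17] the unknown is an arbitrary non-negative Radon measure on $E$. We require it to be a finite sum of unit point masses. A rounding function on $C(F)$ is a finite formula in the integrals with respect to finitely many signed Radon measures.

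THEOREM 6. *Assume that some non-negative Radon measure $\mu$ on $F$ satisfies $\int\Phi(u,v)\,d\mu(v)<g_0(u)$ for all $u\in E$. Then*

$$\inf\Big\{\sum_{j=1}^ng_0(u_j);\ n\ge0,\ u_j\in E,\ \sum_{j=1}^n\Phi(u_j,\cdot)\ge f_0\Big\}=\sup_\varphi\varphi(f_0),$$

*where $\varphi$ runs over the non-decreasing rounding functions on $C(F)$ with $\varphi(\Phi(u,\cdot))\le g_0(u)$ for all $u\in E$. The infimum is attained if it is finite.*

PROOF. Let $X$ and $W$ be the spaces of signed Radon measures on $E$ and $F$ respectively. Take $Y=C(E)$, $Z=C(F)$, $y_0=g_0$, $z_0=f_0$ and $A\nu=\int\Phi(u,\cdot)\,d\nu(u)$. Let $Q$ be the cone of non-negative functions, and let $P$ be the semigroup of finite sums of unit point masses.

The total mass is weakly continuous and takes integral values on $P$. The part of $P$ of mass $n$ is a continuous image of $E^n$, and hence weakly compact. So $P$ is weakly closed. The cone $P^+$ consists of the non-negative functions, and the Mackey topology of $C(E)$ is its norm topology. Thus the assumption gives (K\*).

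It follows that $\Gamma^*\ne\emptyset$, and that $H$ is $\tau$-closed by Proposition 2. Theorems 2 and 3 give $M=M^*$ and attainment. Finally, by subadditivity, the condition $\varphi(-q)\le0$ on $Q$ means that $\varphi$ is non-decreasing, and the condition on $P$ needs to be imposed only at single point masses.
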